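# One Call per Example: A Three-Halves Law for Stream-Based Active Learning under Uniform Label Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Data filters are often distilled by passing once over a corpus and calling a noisy teacher, at most once, on selected examples. We compare this procedure with an ideal active learner that has exact labels and an unlimited pool. Let $\Lambda$ be the ideal learner's distribution-free label complexity for a VC class that contains the target. If the teacher flips labels independently at a known constant rate below $1/2$, we prove that $\tilde O(\Lambda^{3/2})$ calls on a stream of polynomial length suffice, for every class. Earlier general bounds in this model give $\tilde O(\Lambda^2)$. The exponent $3/2$ is optimal: some classes with rare positives need $\tilde\Omega(\Lambda^{3/2})$ single calls, even from a pool of superpolynomial size. If the flip probabilities are only bounded, the optimal exponent is $2$. The main step is a class-balancing theorem for arbitrary VC classes. The results are information-theoretic, and we do not claim an efficient algorithm.

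## 1 Introduction

A large language model can judge which documents belong in a training corpus, but it is too expensive to run on all of them. The SIEVE system of Zhang et al. (2024) therefore trains a small classifier on a few actively chosen teacher decisions. It reads the corpus as a stream, issues calls in parallel batches, and labels each selected snippet once. The teacher is noisy, and the class of interest is usually rare.

The analysis of SIEVE concerns one round of threshold search for a fixed score. It leaves open how many calls such a design needs from start to finish, compared with the best active learner for the same model class.

Existing theory offers two answers. If an example can be labeled repeatedly with independent errors, majority voting removes the noise at logarithmic cost (Kääriäinen, 2006). Hanneke and Yang (2015) imitate repeated calls by finding nearly equivalent examples in an unlimited pool. With one call per example and polynomially many examples, the available guarantee comes from disagreement-based learning. It can be as large as the square of the noise-free label complexity $\Lambda$.

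This paper determines the worst-case cost in that last setting. We assume that the target lies in a VC class and that the teacher's errors are independent. The table gives the optimal bound in terms of $\Lambda$, up to logarithms, at a constant noise level.

| Access to the teacher | Calls | Source |
|---|---|---|
| Repeated calls | $\Lambda$ | Majority voting |
| One call per example, known uniform flip rate, polynomial stream | $\Lambda^{3/2}$ | Both bounds proved here |
| One call per example, bounded flip rates, polynomial stream | $\Lambda^{2}$ | Upper bound known, lower bound proved here |

The lower bounds also hold for pools of superpolynomial size. The loss therefore comes from the single call, and revisiting unlabeled data does not remove it.

Class imbalance is the source of the difficulty. One exact positive label can reveal where a rare class lies, while one noisy positive label is almost always a teacher error. We show that efficient noise-free learning forces a coarser structure to exist: there are short lists of regions in which the rare class is concentrated. Noisy averages can detect these regions. For a class of prevalence $p$, they raise the prevalence to about $\sqrt p$ while retaining most positives.

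## 2 A General Model of Active Distillation

**The Learner and the Teacher.** Let $H\subseteq\{0,1\}^{\mathcal X}$ have finite VC dimension $d\ge1$, with the usual measurability conventions. Snippets are drawn i.i.d. from $P$. The target is $h^\star\in H$, and the error of a classifier $g$ is $P(g\ne h^\star)$.

The teacher reports $h^\star(x)$, flipped independently for each snippet. Under *uniform noise* the flip probability is $\eta<1/2$. Under *bounded noise* it is an unknown $\eta(x)\le\eta$, which may depend on the target. The learner knows $H$ and $\eta$. We write $\gamma=1-2\eta$.

A *single-call* learner sends each snippet to the teacher at most once. A stream learner must decide whether to do so on arrival. A pool learner sees all snippets first. A *batch* is a set of calls chosen without seeing one another's answers.

**The Benchmark.** Fix $\varepsilon\le1/256$. Let $\Lambda=\Lambda_H(\varepsilon)$ be the least positive integer with the following property. For every finitely supported $P$, some randomized algorithm that knows $P$ reads at most $\Lambda$ exact labels in its support and has expected error at most $\varepsilon$ for every $h^\star\in H$. Every distribution-free pool learner with this expected error needs at least $\Lambda$ labels, whatever its pool size.

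A *star* of size $s$ consists of points $x_1,\dots,x_s$, hypotheses $h_1,\dots,h_s\in H$ and a function $g$ such that $h_i(x_j)\ne g(x_j)$ exactly when $i=j$. Let $\mathfrak s$ be the supremum of the sizes of stars. This is the star number of Hanneke and Yang (2015), except that we allow $g\notin H$. Put
$$\theta=\min\{1/\varepsilon,\ \max\{\mathfrak s,256\}\}.$$
Standard arguments, repeated in Appendix C, give $d,\theta=O(\Lambda)$. For the upper bound we enlarge $\Lambda$ by a constant factor so that $\Lambda\ge\max\{d,\theta\}$.

The notation $\tilde O$ hides powers of $\log(\Lambda/(\varepsilon\gamma\delta))$, where $\delta$ is the failure probability.

## 3 Active Learning Algorithm

The algorithm treats the mistakes of its current classifier as the minority class. It alternates between two steps:

1. Find a region that contains most of these mistakes, and in which they are not too rare.
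2. Retrain on labels from that region.

For a sufficiently large absolute constant $C$, set
$$a_0=\frac1{C\sqrt\theta\ln\theta},\qquad b_0=C\Lambda\sqrt\theta\ln^4\theta,\qquad K=\lceil\log_2b_0\rceil+2,\qquad \tau=\frac{a_0}{16Kb_0}.$$
Let $\mathcal A=\{1,\frac12,\frac14,\dots\}\cap[a_0,1]$. The sample sizes $M,n,n'$ are fixed in the analysis.

> **Algorithm 1: Stream-Based Learning with Single Calls**
>
> Read $M$ snippets without calling the teacher, and let $\hat P$ be their empirical distribution. Let $H_0\subseteq H$ contain one hypothesis for each labeling of them realized by $H$. Choose any $g\in H_0$.
>
> For $\Delta=1,\frac12,\frac14,\dots$, while $\Delta>\varepsilon/2$:
>
> 1. If $\mathfrak s>1/\varepsilon$, let $D=\mathcal X$. Otherwise consider the sets $\{h\ne g\}$, $h\in H_0$, of $\hat P$-mass at most $\Delta$. Take a minimal subfamily with the same union on the sample, and let $D$ be its union. If $\hat P(D)\le\Delta/2$, skip to the next $\Delta$.
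> 2. Put $\mu=\hat P(\cdot\mid D)$ and $r=\min\{1,\Delta/\hat P(D)\}$. Compute $B$ by the rebalancing procedure below.
> 3. If $\hat P(B)\le\Delta/8$, let $\hat h=g$. Otherwise label the next $n'$ snippets that fall in $B$, and let $\hat h$ minimize the empirical error over $H$.
> 4. Form the classifier equal to $\hat h$ on $B$ and to $g$ elsewhere. Replace $g$ by the member of $H_0$ nearest to it under $\hat P$.
>
> Return $g$.

**Candidate Regions.** For $B\subseteq D$, let $\mathcal S_B$ consist of those sets $(\{h\ne g\}\cap D)\setminus B$, $h\in H_0$, whose $\mu$-mass lies in $[r/8,r]$. We build lists $\mathcal L_a(B)$, $a\in\mathcal A$, without using labels.

Apply Theorem 4.4 below to the uniform distribution on $\mathcal S_B$. It returns a level $a$ and a region $R\subseteq D\setminus B$. Add $R$ to $\mathcal L_a(B)$, delete every $E\in\mathcal S_B$ with $\mu(E\cap R)\ge a\mu(R)$, and repeat until no set remains.

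**Rebalancing.** For each $(a,k)\in\mathcal A\times\{1,\dots,K\}$, label a separate data set of $n$ stream snippets that fall in $D$. All these calls form one batch. Each data set defines
$$\hat m_{a,k}(S)=\frac1n\sum_{(x,y)}\mathbf 1\{x\in S\}\,\frac{\mathbf 1\{y\ne g(x)\}-\eta}{\gamma}.$$
This is an unbiased estimate of $P(S\cap\{h^\star\ne g\}\mid D)$. Data set $(a,k)$ *accepts* $R\in\mathcal L_a(B)$ if
$$\hat m_{a,k}(R)\ge t_k\,a\,\mu(R),\qquad t_k=\frac14+\frac k{2K}.$$

Start with $B=\emptyset$ and consult the data sets in a fixed order with $k$ nondecreasing. The first one that accepts a region adds its first accepted region to $B$. Then rebuild the lists and restart from the first data set. Return $B$ when no data set accepts anything.

## 4 Theoretical Analysis

We first state the upper and lower bounds on the number of calls. We then give the two results on class balance that lead to the upper bound.

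**Theorem 4.1 (Upper Bound).** *Let $H$ have finite VC dimension, $\varepsilon\le1/256$ and $0<\delta<1/2$. Assume uniform noise at a known rate $\eta<1/2$. For every unknown $P$ and every $h^\star\in H$, Algorithm 1 returns a classifier of error at most $\varepsilon$ with probability at least $1-\delta$. It makes*
$$\tilde O\big(\Lambda\sqrt\theta/\gamma^2\big)\le\tilde O\big(\Lambda^{3/2}/\gamma^2\big)$$
*single calls in $O(\log(1/\varepsilon))$ batches. The stream length is polynomial in $\Lambda$, $1/\varepsilon$, $1/\gamma$ and $\log(1/\delta)$.*

Under bounded noise, taking $B=D$ in Algorithm 1 recovers the known bound $\tilde O(d\theta/\gamma^2)\le\tilde O(\Lambda^2/\gamma^2)$. Appendix C proves both statements.

**Theorem 4.2 (Lower Bounds).** *Fix $\eta=1/4$ and either noise model. There is an absolute $c>0$ such that, for arbitrarily small $\varepsilon$ and every integer $m\ge1$, there are a finite class $H$ and a distribution $P$ with the following properties.*

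*(a) $\Lambda_H(\varepsilon)=O(m\varepsilon^{-1}\log^2(1/\varepsilon))$, and every $h\in H$ has positive mass $\Theta(\varepsilon)$.*

*(b) Suppose a single-call learner knows $P$, has a pool of at most $\exp(c/\sqrt\varepsilon)$ snippets, and attains error at most $\varepsilon$ with probability at least $2/3$ for every target and admissible teacher. Then its call budget is at least $cm\varepsilon^{-3/2}$ under uniform noise, and at least $cm\varepsilon^{-2}$ under bounded noise.*

The case $m=1$ shows that the exponents $3/2$ and $2$ are optimal. Larger $m$ shows that the factor $\sqrt\theta\le\varepsilon^{-1/2}$ is still needed when $\Lambda$ is much larger than $1/\varepsilon$.

*Proof sketch.* Hide a sparse random codeword of density $1/w$ in one of $w$ blocks. Exact labels locate the block and then the codeword in $\tilde O(w^2)$ calls. With single noisy calls, testing one block already costs about $w^2$, so the search costs $w^3$. See Appendix D.

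**Definition 4.3 (Searchable Family).** A finite family $\mathcal S$ of sets is *$(\Lambda,\theta)$-searchable* if the following holds for every finite multiset $S$ of points in $\bigcup\mathcal S$. Some randomized algorithm tests at most $\Lambda$ points of $S$ for membership in an unknown $E\in\mathcal S$. It then classifies $S$ with at most $|S|/\theta$ mistakes in expectation, for every $E$.

Each $\mathcal S_B$ is searchable, by the definition of $\Lambda$ and because $\varepsilon\le1/\theta$.

**Theorem 4.4 (Enriched Regions).** *Let $\Lambda\ge\theta\ge256$ and $1/(2\theta)\le r\le1$, and let $\mu$ be a finitely supported probability measure. Let $\pi$ be a distribution on a $(\Lambda,\theta)$-searchable family whose sets have mass in $[r/8,r]$. Then there are $a\in\mathcal A$ and a region $R$ such that $b_0a^2\mu(R)\ge1$ and*
$$\pi\{E:\mu(E\cap R)\ge a\mu(R)\}\ \ge\ \exp\big(-b_0a^2\mu(R)\big).$$
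*The region consists of the points that lie in at least a given positive number of $O(\sqrt\theta)$ members of the family, with repetitions allowed.*

The quantity $a^2\mu(R)$ is, up to a factor $\gamma^2$, the rate at which noisy labels accumulate evidence for $R$. So about $b_0/\gamma^2$ labels pay for selecting a region, whatever its size or level.

*Proof sketch.* Sample a few points inside a random $E$ and many outside it. Unless these samples concentrate the posterior, they form a pool that cannot be searched. Hence $E$ overlaps substantially with a second posterior draw $E'$. The mutual information between $E$ and $E'$ is at most $\tilde O(\Lambda\sqrt\theta)$ times their expected overlap. Revealing a short sample of $E\cap E'$ turns that overlap into a region with a short description. See Appendix A.

Call a set *simple* if it is computed from members of $H$ by a circuit of Boolean and counting-threshold gates with at most $V$ wires. Here $V$ is a sufficiently large fixed polynomial in $\Lambda$. Call $\hat P$ *accurate* if $|\hat P(S)-P(S)|\le\varepsilon\tau/100$ for every simple $S$.

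**Theorem 4.5 (Balancedness of the Selected Region).** *Assume uniform noise. Consider a round of Algorithm 1 in which $\hat P$ is accurate and $E=\{h^\star\ne g\}\cap D$ satisfies $\mu(E)\le r$. Let $0<\kappa\le1/(b_0+1)$, and set*
$$b=b_0\Big(1+\ln\frac{1+\ln|H_0|}{\kappa}\Big),\qquad n=\big\lceil5000K^2b/\gamma^2\big\rceil.$$
*With probability at least $1-17\kappa K|\mathcal A|$, rebalancing returns a set $B$ with*
$$\mu(E\setminus B)<r/8\qquad\text{and}\qquad\mu(E\cap B)\ge\tfrac{a_0}4\,\mu(B).$$

*Proof sketch.* There may be polynomially many steps, so fresh labels at each step would cost too much. A data set affects the run only through the regions it supplies, and this limits how much it can be overfitted. As a result, each data set supplies at most half the mass supplied by its predecessor. The last one supplies nothing, and so it certifies that no enriched region remains. See Appendix B.

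## 5 Related Work

**Active Learning with Noise.** Disagreement-based learning began with Cohn et al. (1994) and works on streams; see Hanneke (2014). With the bound on the disagreement coefficient of Hanneke and Yang (2015), it gives $\tilde O(d\theta/\gamma^2)$ calls under bounded noise. Hanneke and Yang also obtain near-minimax bounds in terms of $d$ and $\mathfrak s$, with no limit on unlabeled data. Their method adapts the repeated queries of Kääriäinen (2006). Theorem 4.2 shows that the benefit of repeated queries cannot always be recovered from a polynomial pool.

Balcan and Feldman (2013) obtain noise tolerance for learners that can be written with active statistical queries. Theorem 4.1 makes no assumption on the form of the noise-free learner. Hanneke (2025) settles the leading term of agnostic active learning, a different question from the class-by-class comparison made here.

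**Pools, Streams and Unlabeled Data.** Sabato and Hess (2018) study how long a stream must be to emulate a pool algorithm. Diakonikolas et al. (2024) and Sharma (2026) show, for halfspaces, that the amount of unlabeled data can change the label complexity. Zhang et al. (2024) bound the class balance of threshold queries under a smoothness condition. Theorem 4.5 gives a weaker degree of balance, but it applies to every VC class and retains most of the minority.

**Proof Techniques.** Two posterior draws in a planted model appear in the proof of the spread lemma by Mossel et al. (2022). Lemma A.3 is in the spirit of the pinning arguments of Montanari (2008) and Raghavendra and Tan (2012). The greedy construction of the lists resembles the spread approximations of Kupavskii and Zakharov (2024). Bounding overfitting by the length of a transcript comes from Dwork et al. (2015) and Blum and Hardt (2015). We prove the versions that we use.

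## 6 Conclusion, Limitations and Future Work

With one call per example, a polynomial stream and a known uniform flip rate, the worst-case cost of active distillation is the $3/2$ power of the noise-free cost, up to logarithms. A stream learner attains it by alternating class balancing with retraining.

The upper bound needs a target in the class and independent errors at a uniform rate. Real teachers may violate both assumptions, and Theorem 4.2 shows that uniformity cannot simply be dropped. The candidate lists may be exponentially large, and the hard classes are random constructions. It remains open whether the rate can be attained efficiently with an empirical risk minimization oracle, and which exponent holds for linear classifiers.

## A Proof of Theorem 4.4

Integrals are with respect to $\mu$ unless another variable is shown. Information is measured in nats. Draw $E\sim\pi$ and put $p=\mathbb E\mu(E)$, so that $p\ge r/8\ge1/(16\theta)$. Set
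$$\alpha=\theta^{-1/2},\quad L=\lceil8\ln(e/p)\rceil,\quad N=64\Lambda,\quad k=\frac{8N}\theta,\quad\sigma=\frac kp,\quad\lambda=\frac{\alpha N}p.$$

Consider an experiment with $L$ stages, used only in the analysis. Stage $j$ reveals a Poisson process $\Pi_j$ of *positives* with intensity $\sigma\mathbf 1_E\mu$. It also reveals a Poisson process $W_j$ of *negatives* with intensity $\lambda\mathbf 1_{E^c}\mu$. All these processes are independent given $E$.

Let $\rho_j(x)$ be the posterior probability of $x\in E$ after $j$ stages. It is a martingale in $j$. Put $\omega=\mathbb E\int\rho_L^2$.

**Lemma A.1.** $\omega\ge\alpha p/8$.

*Proof.* Suppose not. Since $\mathbb E\int\rho_j^2\le\omega$, every $j\le L$ satisfies
$$\mathbb E\int\rho_j\mathbf 1\{\rho_j>\alpha\}\le p/8.\tag{1}$$
The martingale property and Jensen's inequality give
$$\sum_{j=1}^L\mathbb E\int\Big(\rho_j\ln\frac{\rho_j}{\rho_{j-1}}-\rho_j+\rho_{j-1}\Big)=\mathbb E\int\rho_L\ln\rho_L-\int\rho_0\ln\rho_0\le p\ln\frac1p.$$
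The integrand on the left is nonnegative, and it is at least $\rho_j$ when $\rho_j>8\rho_{j-1}$. So we can fix a stage $j$ with
$$\mathbb E\int\rho_j\mathbf 1\{\rho_j>8\rho_{j-1}\}\le p/8.\tag{2}$$

Retain each $x\in W_j$ independently with probability $\min\{1,\rho_{j-1}(x)/\alpha\}$. Let $\mathcal D$ be the data of the first $j$ stages together with these retention decisions. The posterior given $\mathcal D$ is still $\rho_j$. Let $S$ consist of $\Pi_j$ and the retained negatives. It lies in the union of the family, and $\mathbb E|S|\le k+N\le2N$.

Call $x$ *hidden* for $\mathcal D$ if $\rho_{j-1}(x)\le\alpha$ and $0<\rho_j(x)\le8\rho_{j-1}(x)$. A hidden point has $0<\rho_j(x)\le1/2$, so it does not occur in $\mathcal D$.

For hidden $x$, run the search algorithm on $S+x$. Define $F_1(x,\mathcal D)$, $F_2(x,\mathcal D)$ and $F_3(x,\mathcal D)$ as the probabilities that it, respectively,

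1. tests $x$;
2. does not test $x$ and declares it positive;
3. does not test $x$ and declares it negative.

These probabilities depend only on $x$ and the labeled points of $S$, and not on whether $x\in E$. Set them to zero when $x$ is not hidden.

For a Poisson process $\Pi$ of intensity $\nu$, Mecke's identity says that $\mathbb E\sum_{x\in\Pi}F(x,\Pi-x)=\int\mathbb EF(x,\Pi)\,d\nu(x)$. Apply it conditionally on $E$ and the earlier stages. Averaging $\mathbf 1_E(x)$ given $\mathcal D$ then yields
$$X_i:=\mathbb E\sum_{x\in\Pi_j}F_i(x,\mathcal D-x)=\sigma\,\mathbb E\int\rho_jF_i,$$
$$Y_i:=\mathbb E\sum_{x\text{ retained}}F_i(x,\mathcal D-x)=\frac\lambda\alpha\,\mathbb E\int(1-\rho_j)\rho_{j-1}F_i.$$
On hidden points $\rho_j\le16(1-\rho_j)\rho_{j-1}$. Hence $X_i\le(16\sigma\alpha/\lambda)Y_i=(128/\theta)Y_i$.

The sums describe runs of the algorithm on $S$. Thus $Y_1\le\Lambda$, which gives $X_1\le k/4$. Also $X_2\le Y_2$. The quantity $Y_2+X_3$ counts only mistakes, so it is at most $\mathbb E|S|/\theta\le k/4$. Therefore $X_1+X_2+X_3\le k/2$.

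On the other hand, (1), (2) and the martingale property give
$$X_1+X_2+X_3=\sigma\,\mathbb E\int\rho_j\mathbf 1\{\text{hidden}\}\ge3k/4.$$
This is a contradiction. ∎

Now draw $E'$ from the posterior after all $L$ stages, independently of $E$ given the data. The pair $(E,E')$ is exchangeable, and $\mathbb E\mu(E\cap E')=\omega$.

**Lemma A.2.** $I(E;E')\le Lk\ln(1/p)+L\lambda\omega\le O(\Lambda\sqrt\theta\ln^2\theta)\,\omega$.

*Proof.* Write $\Pi=(\Pi_j)_j$ and $W=(W_j)_j$. Then $I(E;E')\le I(E;\Pi)+I(E;E'\mid\Pi)$. Comparing each $\Pi_j$ with a Poisson process of intensity $\sigma p\mu$ gives
$$I(E;\Pi)\le L\sigma\,\mathbb E\big[\mu(E)\ln(1/p)-\mu(E)+p\big]=Lk\ln(1/p).$$

For the second term, condition on $\Pi$, and let $\pi'$ be the conditional law of $E$. Let $Q$ be the law of $L$ independent Poisson processes of intensity $\lambda\mu$. Given $E$, the density of $W$ with respect to $Q$ is
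$$f_E=\mathbf 1\{W\cap E=\emptyset\}\,e^{L\lambda\mu(E)}.$$
Put $Z=\mathbb E_{\pi'}f_E$. The triple $(E,E',W)$ has density $f_Ef_{E'}/Z$ with respect to $\pi'\otimes\pi'\otimes Q$. By the chain rule,
$$I(E;E')+\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(W\mid E,E')\,\|\,Q\big)=L\lambda\,\mathbb E[\mu(E)+\mu(E')]-\mathbb E\ln Z.$$
Here $\mathbb E\ln Z=\mathrm{KL}(\mathrm{Law}(W)\|Q)\ge0$. Given $(E,E')$, the process $W$ avoids $E\cup E'$, an event of $Q$-probability $e^{-L\lambda\mu(E\cup E')}$. So the expected divergence on the left is at least $L\lambda\,\mathbb E\mu(E\cup E')$. Subtracting and averaging over $\Pi$ gives $I(E;E'\mid\Pi)\le L\lambda\omega$.

The last inequality of the lemma follows from Lemma A.1 and $p\ge1/(16\theta)$. ∎

**Lemma A.3.** *Let $(E,E')$ be an exchangeable pair of random subsets of a finite probability space, with $\mathbb E\mu(E\cap E')=\omega>0$. There is a random variable $T$ such that*
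$$\mathbb E\int\Pr(x\in E\mid T)^2\ge e^{-3}\omega\qquad\text{and}\qquad I(E;T)\le I(E;E')\ln(e/\omega).$$

*Proof.* Draw $x_1,x_2,\dots$ i.i.d. from $\mu$, independently of the pair. Let $z_i=\mathbf 1\{x_i\in E\cap E'\}$, $T_t=(x_i,z_i)_{i\le t}$ and $I_t=I(E;E'\mid T_t)$.

Fix $t$. Write $x=x_{t+1}$, $z=z_{t+1}$ and $U=(T_t,x)$, and define
$$u=\mathbb E[z\mid U],\quad v=\mathbb E[z\mid U,E],\quad v'=\mathbb E[z\mid U,E'],\quad\rho=\Pr(x\in E\mid U).$$
By exchangeability, $\rho=\Pr(x\in E'\mid U)$ as well. Let $\mathsf h$ denote binary entropy. It satisfies $s\ln(1/s)\le\mathsf h(s)\le s\ln(e/s)$. Since $z$ is determined by $(E,E',x)$, the chain rule gives
$$I_{t+1}-I_t=\mathbb E[\mathsf h(v)+\mathsf h(v')-\mathsf h(u)]\le2\omega+\mathbb E\Big[z\ln\frac u{vv'}\Big].$$
On $\{z=1\}$, factor
$$\frac u{vv'}=\frac u{\rho v}\cdot\frac u{\rho v'}\cdot\frac{\rho^2}u.$$
Jensen's inequality gives $\mathbb E[z\ln Y]\le\omega\ln(\mathbb E[zY]/\omega)$ for each factor $Y$. Because $v>0$ implies $x\in E$,
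$$\mathbb E\Big[z\frac u{\rho v}\Big]\le\mathbb E\Big[\mathbf 1\{x\in E\}\frac u\rho\Big]=\omega.$$
The same holds with $v'$, and $\mathbb E[z\rho^2/u]\le\mathbb E\rho^2$. Hence
$$I_{t+1}-I_t\le\omega\big(2+\ln(\mathbb E\rho^2/\omega)\big).$$

As $I_t$ is never negative, some $t\le I_0/\omega$ has $\mathbb E\rho^2\ge e^{-3}\omega$. Take $T=T_t$ for this $t$. Then $I(E;T)\le t\,\mathsf h(\omega)\le I_0\ln(e/\omega)$. ∎

**Completing the Proof.** Let $b_1=C_1\Lambda\sqrt\theta\ln^3\theta$, with $C_1$ a large absolute constant. The three lemmas give $I(E;T)/b_1\le e^{-3}\omega/2$ and $\omega\ge\alpha r/64$. Put $c_1=e^{-3}/128$. By averaging over $T$, there is a posterior $\nu$, with mean $\rho(x)=\nu\{E\ni x\}$, such that
$$\Gamma:=\int\rho^2\ \ge\ c_1\alpha r+\mathrm{KL}(\nu\|\pi)/b_1.\tag{3}$$

*Choosing the region.* Let $f$ be the average of the indicators of $J=\lceil2/(c_1\alpha)\rceil$ independent draws from $\nu$. Then $\mathbb E\int(2\rho f-f^2)\ge\Gamma-r/J\ge\Gamma/2$. Fix draws that attain this bound. With $R_t=\{f>t\}$ and $m_t=\int_{R_t}\rho$, it reads
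$$\int_0^1\big(m_t-t\mu(R_t)\big)\,dt\ge\Gamma/4.$$
The integrand is at most $r$, so the range $t\le\Gamma/(8r)$ contributes at most $\Gamma/8$. The integrand is also at most $m_t^2/(4t\mu(R_t))$. Hence some $R=R_t$ satisfies $m_t^2/\mu(R)\ge\Gamma/(2\ell)$, where $\ell=\ln(8/(c_1\alpha))=O(\ln\theta)$.

*Returning to the prior.* Define $G(E)=\mu(E\cap R)^2/\mu(R)$. By Jensen's inequality, $\mathbb E_\nu G\ge\Gamma/(2\ell)$. Put $b_2=4\ell b_1$ and $g_0=c_1\alpha r/(4\ell)$. The variational formula for relative entropy and (3) give
$$\ln\mathbb E_\pi e^{b_2G}\ge b_2\mathbb E_\nu G-\mathrm{KL}(\nu\|\pi)\ge b_1\Gamma\ge b_2g_0.$$
Since $\Lambda r\ge1/2$, a large $C_1$ ensures $b_2g_0\ge1$.

There must be some $y\ge g_0/2$ with $\pi\{G\ge y\}\ge e^{-2b_2y}$. Otherwise, integrating the tail would give
$$\mathbb E_\pi e^{b_2G}\le e^{b_2g_0/2}+e^{-b_2g_0/2}<e^{b_2g_0}.$$

*Choosing the level.* Put $a'=\sqrt{y/\mu(R)}$. The event $G\ge y$ says that $\mu(E\cap R)\ge a'\mu(R)$. It is nonempty, so $a'\le1$ and $y/a'=a'\mu(R)\le r$.

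Let $a$ be the largest power of two not exceeding $a'$. Then $a\ge g_0/(4r)\ge a_0$ for large $C$, and $a^2\mu(R)\ge y/4$. Taking $C$ large enough that $b_0\ge8b_2$ gives $b_0a^2\mu(R)\ge2b_2y\ge1$. Both claims follow. ∎

## B Proof of Theorem 4.5

**Properties of the Lists.** Each listed region has mass at least $1/b_0$. When it is listed, it removes at least a fraction $e^{-b_0a^2\mu(R)}$ of the remaining sets. These fractions sum to at most the harmonic number of $|H_0|$, and hence to at most $1+\ln|H_0|$. Since $b_0a^2\mu(R)\ge1$, the choice of $b$ gives
$$\sum_{R\in\mathcal L_a(B)}e^{-ba^2\mu(R)}\le\kappa\qquad\text{for all }a,B.\tag{4}$$

Call $R\in\mathcal L_a(B)$ *good* if $\mu(E\cap R)\ge a\mu(R)$. The target agrees on the sample with a member of $H_0$. So a good region exists whenever $\mu(E\setminus B)\ge r/8$.

The regions added to $B$ are disjoint, so there are at most $b_0$ of them. The set $D$ uses at most $\theta+1$ hypotheses, and each region uses $O(\sqrt\theta)$ more. Thus all sets considered below, and their intersections with $E$, are simple. Since $\hat P(D)>\varepsilon/4$, accuracy implies that $\mu$ and $P(\cdot\mid D)$ differ by at most $\tau$ on them.

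**Concentration for a Fixed Set.** Let $S$ be a fixed set of this kind with $\mu(S)\ge1/b_0$. The mean of $\hat m_{a,k}(S)$ differs from $\mu(E\cap S)$ by at most $\tau\le a\mu(S)/(16K)$. Each summand is bounded by $1/\gamma$ in absolute value and has variance at most $2\mu(S)/\gamma^2$. By Bernstein's inequality and the choice of $n$,
$$|\hat m_{a,k}(S)-\mu(E\cap S)|\le\frac{a\mu(S)}{8K}\tag{5}$$
fails with probability at most $2e^{-3ba^2\mu(S)}$.

**Concentration along the Run.** Let $B_{a,k}$ be the union of the regions supplied by data set $(a,k)$, with $B_{a,K+1}=\emptyset$. Let $R_a^\star$ be the first good region in the final list of level $a$, or $\emptyset$ if there is none.

Fix $(a,k)$ and condition on all other data sets. The run is then determined by the replies of this one. Each reply is either "none" or a region from the current list.

Consider the tree of all possible reply sequences, whether or not any data would produce them. Give "none" weight $1$, and give the reply $R$ weight $e^{-ba^2\mu(R)}$. The product of the weights on the path to a leaf is $e^{-ba^2\mu(B_{a,k})}$. The tree has depth at most $b_0+1$. By (4), the leaf weights sum to at most $(1+\kappa)^{b_0+1}\le e$.

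Each leaf determines $B_{a,k}$, $B_{a,k+1}$ and $R_a^\star$. Let $S$ be one of these three sets, and suppose that it is nonempty and that $2\mu(S)\ge\mu(B_{a,k})$. It contains a listed region of level $a$, so $e^{-ba^2\mu(S)}\le\kappa$ by (4). Hence (5) fails for $S$ with probability at most $2\kappa$ times the weight of the leaf.

A union bound over leaves, sets and data sets gives total failure probability at most $6e\kappa K|\mathcal A|\le17\kappa K|\mathcal A|$. Assume from now on that none of these failures occurs.

**Balance.** Summing the acceptance inequalities and applying (5) to $B_{a,k}$ gives
$$\mu(E\cap B_{a,k})\ge\Big(t_k-\frac1{8K}\Big)a\,\mu(B_{a,k}).\tag{6}$$
Summing over $a$ and $k$ yields $\mu(E\cap B)\ge a_0\mu(B)/4$.

**Coverage.** Suppose that $S=B_{a,k+1}$ has $\mu(S)>\mu(B_{a,k})/2$. Data set $(a,k)$ was consulted first and rejected every region that makes up $S$. So (5) gives
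$$\mu(E\cap S)<\Big(t_k+\frac1{8K}\Big)a\,\mu(S).$$
This contradicts (6) for $k+1$, because $t_{k+1}-t_k=1/(2K)$.

Thus the masses at least halve as $k$ increases, and $\mu(B_{a,K})\le2^{1-K}<1/b_0$. It follows that $B_{a,K}=\emptyset$.

If $R_a^\star$ were nonempty, (5) would therefore apply to it with $k=K$, giving $\hat m_{a,K}(R_a^\star)\ge\frac78a\mu(R_a^\star)$. Since $t_K=3/4$, the region would be accepted and the procedure would not have stopped. So no good region remains, and $\mu(E\setminus B)<r/8$. ∎

## C Proof of Theorem 4.1

**The Bounds $d,\theta=O(\Lambda)$.** Take the uniform distribution on $d$ shattered points, with uniformly random labels. A learner with $\Lambda$ queries has expected error at least $(d-\Lambda)/(2d)$. Hence $\Lambda\ge d/2$.

Next take the uniform distribution on a star of size $s$, where $4\le s<1/(2\varepsilon)$, and choose the target uniformly from $h_1,\dots,h_s$. A learner with at most $s/2$ queries misses the exceptional point with probability at least $1/2$. In that case the point is uniform among at least two candidates, so the learner makes at least one mistake in expectation. Its expected error is at least $1/(2s)>\varepsilon$. Hence $\Lambda>s/2$, and $\theta=O(\Lambda)$.

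**The Unlabeled Sample.** There are $2^{O(V\log V)}$ circuits of the allowed size, and each has at most $V$ inputs from $H$. By Sauer's lemma, the simple sets have VC dimension polynomial in $\Lambda$. Uniform convergence makes $\hat P$ accurate with probability at least $1-\delta/4$, for some $M$ polynomial in $\Lambda$, $1/\varepsilon$ and $\log(1/\delta)$. Also $\ln|H_0|\le d\ln(M+1)$. Assume that $\hat P$ is accurate.

**One Round.** We show that a round starting with $\hat P(g\ne h^\star)\le\Delta$ ends with $\hat P(g\ne h^\star)\le\Delta/2$.

On the sample, $D$ contains $\{g\ne h^\star\}$. This settles the rounds that are skipped.

If $\mathfrak s\le1/\varepsilon$, each set in the minimal subfamily has a sample point that lies in none of the others. These points form a star, so $\hat P(D)\le\mathfrak s\Delta\le\theta\Delta$. If $\mathfrak s>1/\varepsilon$, then $\theta=1/\varepsilon$ and $\hat P(D)=1\le2\theta\Delta$. In both cases $r\ge1/(2\theta)$, and Theorem 4.5 applies. It gives
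$$\hat P(\{g\ne h^\star\}\setminus B)\le\Delta/8,\qquad\hat P(B)\le4\Delta/a_0.$$

We use the following standard bound (Massart and Nédélec, 2006). Suppose $h^\star\in H$ and all flip probabilities are at most $\eta$. With probability at least $1-\delta'$, an empirical risk minimizer on $n'\ge2$ i.i.d. examples disagrees with $h^\star$ on mass
$$O\Big(\frac{d\ln n'+\ln(1/\delta')}{\gamma^2n'}\Big).$$

So $n'=\tilde O(d/(\gamma^2a_0))$ labels give error at most $a_0/100$ under $P(\cdot\mid B)$. When $\hat P(B)>\Delta/8$, accuracy gives $P(B)\le8\Delta/a_0$, and then $\hat P(B\cap\{\hat h\ne h^\star\})\le\Delta/8$. When $\hat P(B)\le\Delta/8$, this last bound is immediate.

The patched classifier in step 4 is therefore within $\Delta/4$ of $h^\star$ under $\hat P$. Its nearest member of $H_0$ is within $\Delta/2$ of $h^\star$.

**Totals.** There are $O(\log(1/\varepsilon))$ rounds, each with at most two batches. Choose $\kappa$ and $\delta'$ polynomially small in $\varepsilon\delta/\Lambda$, so that all rounds succeed except with probability $\delta/2$. The final $\hat P$-error is at most $\varepsilon/2$, so the $P$-error is at most $\varepsilon$.

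Each round makes at most $K|\mathcal A|n+n'=\tilde O(\Lambda\sqrt\theta/\gamma^2)$ calls. Every region from which the algorithm samples has $P$-mass at least $\varepsilon/32$. By a Chernoff bound, a stream of the stated length supplies all required snippets except with probability $\delta/4$. ∎

For bounded noise, take $B=D$ and run step 3 to conditional error $1/(100\theta)$. Since $P(D)\le4\theta\Delta$, the same argument applies, with $\tilde O(d\theta/\gamma^2)$ calls.

## D Proof of Theorem 4.2

Let $t$ be a large integer. For uniform noise, set $w=t$ and $q=\lfloor w^2/100\rfloor$. For bounded noise, set $w=4$ and $q=4t$. In both cases put $n=wt$ and $\varepsilon=1/(4n)$. Note that $q\le n$.

**The Code.** Draw $N=w^{4t}$ words of length $2^t$, with independent Bernoulli$(1/w)$ entries. For large $t$, each of the following properties holds with probability close to one.

1. *Every word has density in $[1/(2w),2/w]$.* The failure probability is at most $2Ne^{-2^t/(8w)}$.

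2. *On any set of at most $n$ coordinates, each pattern with at most $2t$ ones occurs among the words with frequency at least $0.99$ times its Bernoulli probability.* That probability is at least $w^{-2t}4^{-t}\ge w^{-3t}$. So each requirement fails with probability $\exp(-\Omega(w^t))$, and there are $\exp(O(t^3))$ requirements.

3. *The code has no star of size $s_0=\lceil2w\ln(2^{t+1}N)\rceil=O(n\ln w)$.* A union bound over words, coordinates and centers gives failure probability at most $(2^{t+1}N)^{s_0}(1-1/w)^{s_0^2}$.

Fix such a code. The base domain has $t$ blocks of $2^t$ points. A base hypothesis equals a codeword on one block and is zero elsewhere. The full domain consists of $m$ disjoint copies of the base domain, and $H$ allows any base hypothesis on each copy. Let $P$ be uniform. By property 1, every target has positive mass $\Theta(\varepsilon)$.

**Proof of (a).** It suffices to attain expected error $\varepsilon$ on each copy, under an arbitrary conditional distribution.

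Label $\lceil1/\varepsilon\rceil$ random points. If none is positive, output zero. This case contributes expected error at most $\max_pp(1-p)^{1/\varepsilon}\le\varepsilon/e$.

Otherwise the block is known. Repeatedly label $2s_0$ random points from the region where the consistent codewords disagree. Among $2s_0+1$ points, those whose labels are not determined by the others form a star centered at the target. By exchangeability and property 3, each repetition at least halves the expected mass of the region. After $\lceil\log_2(2/\varepsilon)\rceil$ repetitions, any consistent codeword has expected error at most $\varepsilon/2$.

The total is $O(n\log^2n)$ labels per copy.

**Proof of (b) for One Copy.** Choose the target's block and codeword uniformly at random. Under bounded noise, let the teacher be exact on the target's block and flip with probability $1/4$ elsewhere.

Fix a pool of distinct points and a learner with at most $Q_1=tq/20$ calls. Say that it *names* the block of a hypothesis nearest to its output, with ties broken in a fixed way. Hypotheses from different blocks are at distance at least $1/n$. Naming the wrong block therefore implies error at least $1/(2n)$.

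Let $\mathcal E_i$ be the event that the learner makes at most $q$ calls in block $i$ and does not name $i$. We compare three experiments.

*First experiment.* All answers are independent Bernoulli$(1/4)$. Averaged over $i$, the probability of $\mathcal E_i$ is at least $1-Q_1/(tq)-1/t\ge0.9$.

*Second experiment.* The true labels are independent Bernoulli$(1/w)$ in block $i$ and zero elsewhere, and the teacher acts as above. Under bounded noise, the answers have exactly the law of the first experiment.

Under uniform noise, the answers in block $i$ are independent Bernoulli$(\frac14+\frac1{2w})$. Each has divergence at most $4/(3w^2)$ from Bernoulli$(1/4)$. Stop the learner when it attempts call number $q+1$ in block $i$. The stopped transcript determines $\mathcal E_i$. By the chain rule and Pinsker's inequality, its laws in the two experiments are within total variation distance $0.1$.

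Under either noise model, the first $q$ calls in block $i$ meet more than $2t$ true positives with probability at most $e^{-t/3}\le0.05$. So $\mathcal E_i$ occurs with at most $2t$ true positives among the called points with probability at least $0.75$, averaged over $i$.

*Real experiment.* Specify such a run by the learner's random seed, the true labels of the called points and the teacher's flips. By property 2, its probability under a random codeword is at least $0.99$ times its probability in the second experiment. Hence the learner names the wrong block with probability at least $0.7$.

**Proof of (b) for $m$ Copies.** A pool of at most $2^{t/3}$ snippets has distinct points with probability at least $0.99$. Condition on such a pool, and choose the targets independently across copies.

Suppose the learner makes at most $mQ_1/100$ calls. Then at most one percent of the copies receive more than $Q_1$ calls. Apply the one-copy bound to each copy, simulating the other copies and stopping the learner if it exceeds $Q_1$ calls there. The expected fraction of copies with conditional error at least $1/(2n)$ is then at least $0.69$.

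This fraction exceeds $1/2$ with probability at least $0.38$. In that case the total error exceeds $1/(4n)=\varepsilon$. Since $0.99\cdot0.38>1/3$, the learner fails with probability greater than $1/3$ on some target.

Finally, $Q_1=\Omega(\varepsilon^{-3/2})$ under uniform noise and $Q_1=\Omega(\varepsilon^{-2})$ under bounded noise. In both cases $2^{t/3}\ge\exp(c/\sqrt\varepsilon)$ for a small absolute $c>0$. ∎
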